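# Linear Stability of the Q-Function Beyond the Contraction Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Training on an approximate model is justified when small model errors have a small effect on the $Q$-function. For Lipschitz Markov decision processes, the standard bounds that are linear in the Wasserstein model error require $\gamma L<1$. Here $\gamma$ is the discount factor and $L$ is the $W_p$-Lipschitz constant of the closed-loop dynamics. On finite-dimensional geodesic state spaces, we weaken this requirement to $\gamma L\sigma^{1-1/p}<1$, where $\sigma\in[0,1]$ is the decay rate of the part of the transition law that no fixed finite measure dominates. In particular, if $p>1$ and the state has a bounded density with respect to a finite measure after some number of steps, then linear stability holds for every discount factor and every $L$. We show that the new threshold is sharp, find the optimal Hölder exponent beyond it, and determine the exponential order of the best constant for bounded densities. As an application, the context-enhanced Bellman equation is first-order accurate at every discount factor for accessible deterministic systems under stochastic policies.

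## 1 Introduction

Reinforcement learning agents are often trained on a model that only approximates the environment in which they will act. The context-enhanced Bellman equation (CEBE) of Chapman, Karhadkar and Montúfar (2025) is one example: it linearizes the dynamics and rewards in a context parameter.

Their analysis rests on a stability theorem. Consider two Lipschitz Markov decision processes (MDPs) whose rewards differ by at most $\delta_R$ and whose transitions differ by at most $\delta_T$ in $W_p$, together with an $L_\pi$-Lipschitz policy. Their Theorem 1 states that if $\gamma L_{\mathcal T^{(i)}}(1+L_\pi)<1$ for $i=1,2$, then

$$\|Q^{(1)}-Q^{(2)}\|_\infty\le\frac1{1-\gamma}\left(\delta_R+\frac{\gamma(1+L_\pi)\|R^{(2)}\|_{\rm Lip}\,\delta_T}{1-\gamma\max(1,L)}\right),\qquad L=L_{\mathcal T^{(2)}}(1+L_\pi).\tag{1}$$

The condition on $\gamma$ is severe. At $\gamma=0.99$ it requires $L<1.011$, which leaves little room for unstable dynamics or responsive policies. It cannot simply be deleted, because deterministic expanding systems can have value functions that are not Lipschitz.

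Policies used in training are usually random, however, and their randomness spreads into the state. We determine how much this helps. The answer depends on the Wasserstein exponent $p$, which plays no role in (1).

### 1.1 Our Contributions

1. We prove (1), up to a constant factor in the transition term, with $L$ replaced by any number above $L\sigma^{1-1/p}$. The state space may be any doubling geodesic space. The approximate model needs no regularity, and transition densities need not be continuous. Beyond the new threshold we prove a Hölder bound with an improved exponent (Theorem 1).
2. We show that the threshold and the exponent are optimal. The improved threshold fails for $p=1$ and in infinite dimensions, even when $\sigma=0$ (Theorem 2).
3. For $W_2$-Lipschitz transitions on a convex subset of $\mathbb R^D$ that are dominated by a measure of mass $K$, we show that the best stability constant is $\exp(\Theta_\gamma(DKL^2))$ (Theorem 3).
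4. We remove the discount restriction from the first-order accuracy of the CEBE for accessible systems (Theorem 4).

Section 2 fixes the setting, Section 3 presents the stability theory, and Section 4 treats the CEBE. Section 5 discusses limitations. Complete proofs are in Appendix A.

### 1.2 Related Works

Lipschitz bounds for value functions under a contraction condition go back to Hinderer (2005) and Rachelson and Lagoudakis (2010). Asadi et al. (2018) derived model-error bounds under such a condition. The recent linear Wasserstein bounds of Zhou et al. (2024) and Dann et al. (2026) take a Lipschitz value function as a hypothesis or obtain it from contraction. Rudolf and Schweizer (2018) assume Wasserstein ergodicity.

The closest work is Maran et al. (2023). For $\gamma L\ge1$, they show that the value function is Hölder with every exponent below $\log(1/\gamma)/\log L$, and that this is optimal over all Lipschitz MDPs. That exponent is the case $\sigma=1$ of our theorem. They also obtain stronger guarantees by injecting noise whose translates are Lipschitz in total variation. We make no such smoothness assumption, and it already fails for bounded noise densities of unbounded variation. Wang and Blanchet (2026) recover Lipschitz regularity by passing to a Wasserstein-robust value function, with a bound that diverges as the robustness radius vanishes. Our results concern the ordinary value function.

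Several of our tools come from elsewhere. The rate $\sigma$ quantifies Doeblin's condition. Wu (2004) and Hennion (2007) use such quantities, together with the compactness of products of dominated kernels, to describe the essential spectral radius on bounded functions. The gradient estimate implied by $W_p$-Lipschitz continuity is from Kuwada (2010). We also use Carleman's regularized determinant (see Simon, 2005) and Nevanlinna's bound for quotients of bounded holomorphic functions. The new step is to combine these into control of Lipschitz constants without contraction or smoothness.

## 2 Lipschitz Markov Decision Processes

Let $\mathcal S$ and $\mathcal A$ be complete separable metric spaces, and give $\mathcal S\times\mathcal A$ the sum metric. We write $[f]_\beta$ for the $\beta$-Hölder seminorm and $[f]=[f]_1$. The space of bounded real Lipschitz functions is $\mathrm{Lip}(\mathcal S)$. Fix $p\in[1,\infty]$, where $W_\infty=\lim_{p\to\infty}W_p$, and fix $\gamma\in(0,1)$.

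We evaluate one policy $\pi$ in two MDPs $(\mathcal T^{(i)},R^{(i)})$. The function $Q^{(i)}$ is the bounded solution of

$$Q^{(i)}=R^{(i)}+\gamma\,\mathcal T^{(i)}V^{(i)},\qquad V^{(i)}(s)=\int Q^{(i)}(s,a)\,\pi_s(da).$$

**Structural Assumptions.**

1. The maps $\mathcal T^{(2)}$ and $\pi$ are Lipschitz in $W_p$, with constants $L_{\mathcal T^{(2)}}$ and $L_\pi$. The reward $R^{(2)}$ is bounded and Lipschitz.
2. The kernel $\mathcal T^{(1)}$ and the reward $R^{(1)}$ are measurable, with $\|R^{(1)}-R^{(2)}\|_\infty\le\delta_R$ and $\sup_{s,a}W_1(\mathcal T^{(1)}_{s,a},\mathcal T^{(2)}_{s,a})\le\delta_T$.

The closed-loop kernel, reward and value function of the second MDP are

$$P_s=\int\mathcal T^{(2)}_{s,a}\,\pi_s(da),\qquad r(s)=\int R^{(2)}(s,a)\,\pi_s(da),\qquad V=V^{(2)}=\sum_{t\ge0}\gamma^tP^tr.$$

Let $L>0$ be any $W_p$-Lipschitz constant of $s\mapsto P_s$. The least such constant is at most $L_{\mathcal T^{(2)}}(1+L_\pi)$, and $[r]\le(1+L_\pi)[R^{(2)}]$.

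A metric space is *doubling* if every ball can be covered by a fixed number $N_0$ of balls of half the radius. It is *geodesic* if any two points are joined by a curve whose length equals their distance. Closed convex sets in finite-dimensional normed spaces, compact connected Riemannian manifolds, and finite products of these have both properties.

## 3 Perturbative Theory Without Contraction

### 3.1 The Singularity Rate

For $\theta\in(0,1]$, call $P$ *$(n,K,\theta)$-dominated* if some measure $\nu$ with $\nu(\mathcal S)\le K$ satisfies

$$P^n_s(E)\le\nu(E)+\theta^n\qquad\text{for all states } s \text{ and Borel sets } E.\tag{2}$$

The *singularity rate* $\sigma\in[0,1]$ is the infimum of the $\theta$ for which (2) holds with some $n\ge1$ and some finite $K$.

For example, $\sigma=0$ if the laws $P^n_s$ have uniformly bounded, or just uniformly integrable, densities with respect to a finite measure. If each transition is drawn from such a family with probability at least $\eta$, then $\sigma\le1-\eta$.

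Define the effective expansion rate

$$\lambda=\begin{cases}L\,\sigma^{1-1/p}&\text{if } p>1 \text{ and } \mathcal S \text{ is doubling and geodesic},\\ L&\text{otherwise}.\end{cases}\tag{3}$$

### 3.2 Stability of the Q-Function

Our main result shows that stability is governed by $\lambda$.

**Theorem 1 (Stability beyond the contraction threshold).**

*(a) Let $\Lambda\ge1$ and $\Lambda>\lambda$. There is a constant $C$, depending only on $P$ and $\Lambda$, such that*

$$[P^tf]\le C\Lambda^t[f]\qquad\text{for all } t\ge0 \text{ and } f\in\mathrm{Lip}(\mathcal S).\tag{4}$$

*For every $\gamma<1/\Lambda$,*

$$\|Q^{(1)}-Q^{(2)}\|_\infty\le\frac1{1-\gamma}\left(\delta_R+\frac{C\gamma(1+L_\pi)[R^{(2)}]\,\delta_T}{1-\gamma\Lambda}\right).\tag{5}$$

*If $\Lambda\ge L$, one can take $C=1$. In the first case of (3), if $\Lambda>1$ and $P$ is $(n,K,\theta)$-dominated with $L\theta^{1-1/p}<\Lambda$, then $C$ depends only on $n,K,\theta,L,p,\Lambda$ and $N_0$.*

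*(b) Suppose $\gamma\lambda\ge1$, and set*

$$\alpha=\frac{\log(1/(\gamma\sigma))}{\log(\lambda/\sigma)}\in(0,1],$$

*with $\alpha=1$ if $\sigma=0$. For each $\beta\in(0,\alpha)$ there is a constant $C'=C'(P,r,\gamma,\beta)$ such that*

$$\|Q^{(1)}-Q^{(2)}\|_\infty\le\frac{\delta_R+C'\delta_T^{\beta}}{1-\gamma}.$$

*Proof sketch.* For $p>1$, the slope of $Pf$ is controlled by an average of a power of the slope of $f$. After smoothing, (2) splits this average into a small multiple of $[f]$ and a Euclidean norm of finitely many linear measurements of $f$. The measurements have bounded Hilbert–Schmidt size, uniformly in the smoothing scale.

A determinant formula then expresses each difference quotient of $\sum_t z^tP^tf$ as a ratio of two bounded holomorphic functions. The denominator may vanish. However, $P$ is Markov, so the ratio has no poles in the unit disc, and this is enough to bound it. Part (b) interpolates between (4) and a total variation estimate. ∎

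Appendices A.2 and A.3 give the details.

Letting $\Lambda\downarrow\max(1,L)$ recovers (1). More generally, stability is linear whenever $\gamma\lambda<1$. If $\lambda<1$, we may take $\Lambda=1$. The transition term is then $O(\delta_T/(1-\gamma)^2)$ uniformly over $\gamma\in(0,1)$, as for nonexpansive dynamics, however large $L$ is. In part (b), if $\sigma<1$ and $\gamma L>1$, then $\alpha$ strictly exceeds the exponent $\log(1/\gamma)/\log L$ of Maran et al. (2023).

### 3.3 Sharpness

We next show that these ranges cannot be enlarged. In the following examples there is one action and $\delta_R=0$. Both transition maps are $L$-Lipschitz in $W_p$, and they are within $\delta$ in $W_\infty$. The second MDP does not depend on $\delta$. We write $\mathcal E(\delta)=\|Q^{(1)}-Q^{(2)}\|_\infty$.

**Theorem 2 (The threshold and exponent are optimal).**

*(i) Let $p\in[1,\infty]$ and $\sigma\in(0,1]$, and suppose $\gamma L\sigma^{1-1/p}\ge1$. There is an example on $[0,1]$ with singularity rate $\sigma$ and $\mathcal E(\delta)=\Omega(\delta^\alpha)$. If $\gamma L\sigma^{1-1/p}=1$, then $\mathcal E(\delta)=\Omega(\delta\log(1/\delta))$.*

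*(ii) Let $p=1$ and $\gamma L\ge1$. There is an example on $[0,1]$ with $\sigma=0$ and $\limsup_{\delta\to0}\mathcal E(\delta)/\delta=\infty$.*

*(iii) Let $p=\infty$ and $\gamma L\ge1$. There is an example on a compact convex subset of a Banach space with $\sigma=0$ and $\mathcal E(\delta)/\delta\to\infty$.*

The proof is in Appendix A.4.

For bounded densities we can also identify the size of the constant. Consider all instances with $p=2$ in which $\mathcal S$ is a closed convex subset of Euclidean $\mathbb R^D$, the kernel $P$ is $L$-Lipschitz, and $P_s\le\nu$ for all $s$, where $\nu(\mathcal S)\le K$. Let $C^*$ be the least constant such that every such instance satisfies

$$\|Q^{(1)}-Q^{(2)}\|_\infty\le\frac{\delta_R}{1-\gamma}+C^*[r]\,\delta_T .$$

**Theorem 3 (Order of the best constant).** *For all $\gamma\in(0,1)$,*

$$C^*\le\frac{\gamma}{1-\gamma}\exp\left(\frac{1+\gamma}{1-\gamma}\Big(\frac12+DKL^2\Big)\right).$$

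*If $K\ge4$ and $L\ge24/\gamma$, then*

$$C^*\ge\frac\gamma8\;2^{\,D\lfloor K/4\rfloor\lfloor(\gamma L/24)^2\rfloor}.$$

The proof is in Appendix A.5.

## 4 The CEBE at Every Discount Factor

The rate $\sigma$ can vanish even when the environment is deterministic and has fewer actuators than state variables.

Let $\mathcal S$ be the product of a flat torus and a convex body, of total dimension $D$. Either factor may be absent. Let $\mathcal A$ be a convex body in a Euclidean space, and let $\mathcal C$ be a closed Euclidean ball around a training context $c_0$. Assume that the dynamics $F^c(s,a)\in\mathcal S$ and the reward $R^c(s,a)$ extend to $C^2$ maps on a neighborhood of $\mathcal S\times\mathcal A\times\mathcal C$. Rewards that depend on the next state are included by substituting $s'=F^c(s,a)$.

Following Chapman et al. (2025), let $Q^c_{\rm BE}$ be the true $Q$-function in context $c$. Let $Q^c_{\rm CE}$ be the $Q$-function of the model

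$$F^c_{\rm CE}=\operatorname{proj}_{\mathcal S}\big(F^{c_0}+\partial_cF^{c_0}(c-c_0)\big),\qquad R^c_{\rm CE}=R^{c_0}+\partial_cR^{c_0}(c-c_0).$$

We add the nearest-point projection to keep the state in $\mathcal S$.

Call the system *accessible* if there is an $n$ with the following property. For every $(s,c)$, the map that sends $(a_1,\dots,a_n)$ to the state after $n$ steps has derivative of rank $D$ almost everywhere on $\mathcal A^n$. This is an almost-everywhere form of the classical rank condition (Meyn and Tweedie, 2009, Chapter 7).

Fix $p>1$ and $\ell,B<\infty$. Let $\Pi$ be the class of policies that are $\ell$-Lipschitz in $W_p$ and have Lebesgue densities at most $B$.

**Theorem 4 (First-order accuracy without a discount restriction).** *Suppose the system is accessible. For every $\gamma\in(0,1)$ there is a constant $C$ such that, for all $c\in\mathcal C$ and $\pi\in\Pi$,*

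$$\|Q^c_{\rm CE}-Q^c_{\rm BE}\|_\infty\le C\|c-c_0\|^2.$$

*Consequently, a policy that is $\epsilon$-optimal within $\Pi$ for the CEBE in context $c$ is $(\epsilon+2C\|c-c_0\|^2)$-optimal within $\Pi$ for the true MDP.*

The proof is in Appendix A.6.

As an example, consider the damped pendulum

$$\vartheta'=\vartheta+h\omega,\qquad\omega'=(1-h\mu)\omega+h(c_1\sin\vartheta+c_2a),\qquad a\in[-1,1],$$

with $h,\mu>0$, $h\mu<1$ and $c_2>0$. The cylinder $|\omega|\le\max_{\mathcal C}(|c_1|+c_2)/\mu$ is invariant. The two-step map has Jacobian determinant $h^3c_2^2\ne0$ in the actions, so the system is accessible. Theorem 4 with $p=2$ then covers tanh-squashed Gaussian policies whose mean and log standard deviation are bounded Lipschitz functions of the state.

## 5 Conclusion

On doubling geodesic spaces with $p>1$, the sharp condition for linear stability of the $Q$-function, in terms of $L$, $p$ and $\sigma$, is $\gamma L\sigma^{1-1/p}<1$. For accessible systems under policies with bounded densities, it holds at every discount factor.

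The results have some limitations. The measure in (2) must be finite, so chains that spread over an unbounded space, such as random walks, have $\sigma=1$ and gain nothing. The constants can be very large, and Theorem 3 shows that this is unavoidable without further assumptions. We treat Lipschitz policies, and we do not address unrestricted optimal policies. Finally, we leave open whether the endpoint $\beta=\alpha$ is attained when $\gamma\lambda>1$.

## Appendix A: Theory

### A.1 Preliminaries

Let $q$ be the conjugate exponent of $p$. On Polish spaces, optimal couplings can be chosen measurably in their marginals (Villani, 2009, Corollary 5.22). Hence $W_p$-Lipschitz constants multiply under composition of kernels, with $p=\infty$ obtained as a limit. This gives the bound on $L$ in Section 2. It also shows that $P^t$ is $L^t$-Lipschitz and that $[P^tf]\le L^t[f]$.

We start with the usual Bellman decomposition, in a form that gives both upper and lower bounds.

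**Lemma 5.** *Let $\xi=R^{(1)}-R^{(2)}+\gamma(\mathcal T^{(1)}-\mathcal T^{(2)})V$. Then*

$$\frac{\|\xi\|_\infty}{1+\gamma}\le\|Q^{(1)}-Q^{(2)}\|_\infty\le\frac{\|\xi\|_\infty}{1-\gamma}.$$

*Moreover, $\|\xi\|_\infty\le\delta_R+\gamma[V]_\beta\,\delta_T^\beta$ for $\beta\in(0,1]$.*

*Proof.* We have $Q^{(1)}-Q^{(2)}=\xi+\gamma\mathcal T^{(1)}(V^{(1)}-V)$ and $\|V^{(1)}-V\|_\infty\le\|Q^{(1)}-Q^{(2)}\|_\infty$. This proves the first claim. For the second, take a $W_1$-optimal coupling $(X,Y)$ of the two transition laws. Jensen's inequality gives $\mathbb E\,d(X,Y)^\beta\le\delta_T^\beta$. ∎

**Lemma 6.** *If (2) holds, then $P^n=U+Z$ for nonnegative kernels $U,Z$ with $Z_s(\mathcal S)\le\theta^n$ and $U_s=u(s,\cdot)\nu$, where $u$ is jointly measurable and $0\le u\le1$. Moreover, $P$ is $(kn,kK,\theta)$-dominated for every $k\ge1$.*

*Proof.* The Borel $\sigma$-algebra is countably generated, so the $\nu$-absolutely continuous part of $P^n_s$ has a jointly measurable density. Let $u$ be the minimum of this density and $1$. Then $Z_s=(P^n_s-\nu)^+$, which has mass at most $\theta^n$.

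For the last claim, expand

$$P^{kn}=Z^k+\sum_{j=0}^{k-1}Z^jUP^{n(k-1-j)}.$$

The first term has mass at most $\theta^{kn}$. The $j$th summand is dominated by $\nu P^{n(k-1-j)}$, which has mass at most $K$. ∎

Write $|\nabla f|(x)=\limsup_{y\to x}|f(y)-f(x)|/d(x,y)$. On a geodesic space, $[f]=\sup_x|\nabla f|(x)$.

**Lemma 7 (Kuwada, 2010, Proposition 3.1).** *If $p>1$ and $f\in\mathrm{Lip}(\mathcal S)$, then $|\nabla P^mf|(x)\le L^m\,\big\||\nabla f|\big\|_{L^q(P^m_x)}$.*

*Proof.* Let $p<\infty$, and put $g_\tau(z)=\sup_{0<d(z,w)<\tau}|f(z)-f(w)|/d(z,w)$. Couple $P^m_x$ and $P^m_y$ optimally. Hölder's and Markov's inequalities give

$$|P^mf(x)-P^mf(y)|\le\|g_\tau\|_{L^q(P^m_x)}L^md(x,y)+2\|f\|_\infty\big(L^md(x,y)/\tau\big)^p.$$

Divide by $d(x,y)$, let $y\to x$, and then let $\tau\to0$. For $p=\infty$, apply the result with finite exponents and pass to the limit. ∎

### A.2 Proof of Theorem 1(a)

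For a linear functional $l$ on $\mathrm{Lip}(\mathcal S)$, let $\|l\|$ be the least constant with $|l(f)|\le\|l\|[f]$. We say that a linear operator $T$ on $\mathrm{Lip}(\mathcal S)$ has *type $(a,\kappa)$* if there are finitely many functionals $J=(l_1,\dots,l_N)$ such that

$$[Tf]\le a[f]+|Jf|\quad\text{for all } f,\qquad\sum_{i=1}^N\|l_i\|^2\le\kappa^2.\tag{6}$$

Here $|\cdot|$ is the Euclidean norm. None of the bounds below depends on $N$.

Given $\rho>0$ with $\rho a<1$, put

$$g=\frac1{1-\rho a},\qquad h=\rho\kappa g,\qquad\mu=\frac12+h^2.$$

For $[f]\le1$ and $x\neq y$, define the power series

$$\phi(z)=\frac1g\sum_{t\ge0}z^t\,\frac{T^tf(x)-T^tf(y)}{d(x,y)}.\tag{7}$$

**Lemma 8 (A common denominator).** *Let $T$ have type $(a,\kappa)$. There is a holomorphic function $\Delta$ on $\{|z|<\rho\}$, independent of $f,x,y$, with $\Delta(0)=1$ and $|\Delta|\le e^\mu$, such that the power series $\Delta\phi$ converges on this disc and satisfies $|\Delta\phi|\le e^\mu$.*

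*Proof.* Let $Y$ be the space of bounded functions on pairs $w=(x,y)$ with $x\ne y$, with the supremum norm. Define $\Phi f(w)=(f(x)-f(y))/d(x,y)$, so that $\|\Phi f\|=[f]$. Each $l_i$ factors through $\Phi$. By Hahn–Banach it extends to $Y$ with the same norm, and we keep the name $J$ for the extended family.

Fix $w$. By (6), the functional $(\Phi f,Jf)\mapsto\Phi Tf(w)$ is well defined on a subspace of $Y\oplus\mathbb R^N$, and it is bounded by the seminorm $(u,v)\mapsto a\|u\|+|v|$. Extend it by Hahn–Banach. Doing so for every $w$ produces linear maps $A:Y\to Y$ and $B:\mathbb R^N\to Y$ with

$$\Phi T=(A+BJ)\Phi,\qquad\|A\|\le a,\qquad\|B\|\le1.$$

The bounds on $A$, $B$ and $l_i$ persist after complexification. Indeed, each is a bound on scalar functionals, so one can multiply the argument by a unimodular number and take real parts.

For $|z|<\rho$, let $G=(I-zA)^{-1}$, so that $\|G\|\le g$. Define the $N\times N$ matrix $H=zJGB$. Its $i$th row has norm at most $\rho g\|l_i\|$, so its Frobenius norm satisfies $\|H\|_F\le h$. For small $z$,

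$$(I-zA-zBJ)^{-1}=G+zGB(I-H)^{-1}JG.$$

Apply this identity to $\Phi f$ and evaluate at $w$. This gives

$$\phi=\zeta+v^\top(I-H)^{-1}u,$$

where $\zeta=(G\Phi f)(w)/g$, the row vector $v^\top$ represents the functional $(GB\,\cdot)(w)/g$, and $u=zJG\Phi f$. These quantities are holomorphic on $|z|<\rho$, with $|\zeta|\le1$, $|v|\le1$ and $|u|\le h$.

Set $\Delta=e^{\operatorname{tr}H}\det(I-H)$. By the Schur complement formula,

$$\Delta\phi=e^{\operatorname{tr}H}\det\begin{pmatrix}\zeta&-v^\top\\u&I-H\end{pmatrix}$$

near $0$, and the right side is holomorphic on $|z|<\rho$.

Every $k\times k$ matrix $X$ satisfies $|\det X|^2\le\exp(\|X\|_F^2-k)$, as one sees by applying $t\le e^{t-1}$ to its squared singular values. Since

$$\|I-H\|_F^2=N-2\operatorname{Re}\operatorname{tr}H+\|H\|_F^2,$$

we obtain $|\Delta|^2\le e^{h^2}$ and $|\Delta\phi|^2\le e^{1+2h^2}$. ∎

The next lemma uses the Markov property to deal with the zeros of $\Delta$.

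**Lemma 9.** *Let $T=P^m$. Suppose that $T_\epsilon$, $\epsilon>0$, are operators of a common type $(a,\kappa)$ such that, for every $f\in\mathrm{Lip}(\mathcal S)$, we have $\|T_\epsilon f\|_\infty\le\|f\|_\infty$ and $\|T_\epsilon f-Tf\|_\infty\to0$ as $\epsilon\to0$.*

*(i) If $|z|<\rho\le1$ and $\rho a<1$, then*

$$\Big[\sum_{t\ge0}z^tT^tf\Big]\le g\exp\Big(\mu\,\frac{\rho+|z|}{\rho-|z|}\Big)[f].$$

*(ii) If $a<1$, there is a constant $C$ with $[T^tf]\le C[f]$ for all $t$ and $f$.*

*Proof.* We first show that the conclusion of Lemma 8 holds for $T$, for any $\rho$ with $\rho a<1$. Telescoping gives

$$\|T_\epsilon^tf-T^tf\|_\infty\le\sum_{j<t}\|(T_\epsilon-T)T^jf\|_\infty\to0.$$

So the series $\phi_\epsilon$ defined by (7) for $T_\epsilon$ converges coefficientwise to the series $\phi$ for $T$. By Montel's theorem, the functions $\Delta_\epsilon$ converge locally uniformly along a subsequence to some $\Delta$ with $\Delta(0)=1$ and $|\Delta|\le e^\mu$. Along this subsequence, the functions $\Delta_\epsilon\phi_\epsilon$ are bounded by $e^\mu$ and converge coefficientwise to $\Delta\phi$. Hence $\Delta\phi$ is holomorphic and bounded by $e^\mu$ on $|z|<\rho$.

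Since $T$ is Markov, $\phi$ itself is holomorphic on the unit disc, with

$$|\phi(z)|\le\frac{2\|f\|_\infty}{d(x,y)(1-|z|)}.\tag{8}$$

(i) The bounds on $\Delta$ and $\Delta\phi$ give $\log^+|\phi|\le\mu-\log|\Delta|$. On a circle of radius $\rho'\in(|z|,\rho)$, the mean of $\log|\Delta|$ is at least $\log|\Delta(0)|=0$. So the mean of $\log^+|\phi|$ on that circle is at most $\mu$.

The function $\log^+|\phi|$ is nonnegative and subharmonic, and the Poisson kernel at $z$ is at most $(\rho'+|z|)/(\rho'-|z|)$. Therefore

$$\log^+|\phi(z)|\le\mu\,\frac{\rho'+|z|}{\rho'-|z|}.$$

Let $\rho'\uparrow\rho$ and take the supremum over $x\neq y$.

(ii) Choose $\rho>1$ with $\rho a<1$. Then $\phi$ extends meromorphically to $|z|<\rho$, with poles only at zeros of $\Delta$. By (8), it has no poles inside the unit circle and at most simple poles on it.

Let $\varpi(z)=\prod_j(1-z/z_j)$, where the $z_j$ are the finitely many distinct zeros of $\Delta$ on the unit circle. Choose $\rho'\in(1,\rho)$ such that $\Delta$ has no zeros in $1<|z|\le\rho'$. Then $\varpi\phi$ is holomorphic on $|z|\le\rho'$. On $|z|=\rho'$ it is bounded by $e^\mu\max_{|z|=\rho'}|\varpi/\Delta|$, which does not depend on $f,x,y$.

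By Cauchy's estimates, the coefficients of $\varpi\phi$ are absolutely summable, uniformly in $f,x,y$. The coefficients of $1/\varpi$ are bounded, by partial fractions. So the coefficients of $\phi$ are uniformly bounded, which is the claim. ∎

It remains to construct $T_\epsilon$. This is the only step that uses the doubling property.

**Lemma 10 (Smoothing).** *Let $\mathcal S$ be doubling and geodesic. There is a constant $b=b(N_0)$ with the following property. For each $\epsilon>0$ there are a linear operator $M_\epsilon$ on $\mathrm{Lip}(\mathcal S)$, a countable Borel partition $(E_i)$ of $\mathcal S$, and finite families of functionals $J_i=(l_{ij})_j$ such that*

$$\|M_\epsilon f\|_\infty\le\|f\|_\infty,\quad\|M_\epsilon f-f\|_\infty\le2\epsilon[f],\quad|\nabla M_\epsilon f|\le|J_if|\ \text{ on } E_i,\quad\sum_j\|l_{ij}\|^2\le b^2.$$

*Proof.* Let $(x_i)$ be a maximal $\epsilon$-separated set. Choose the partition so that $E_i$ lies in the open ball $B(x_i,\epsilon)$. Define

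$$w_i=\big(2-d(\cdot,x_i)/\epsilon\big)^+,\qquad\psi_i=\frac{w_i}{\sum_jw_j},\qquad M_\epsilon f=\sum_if(x_i)\psi_i.$$

The denominator is at least $1$. Each value $M_\epsilon f(x)$ is an average of values of $f$ within distance $2\epsilon$ of $x$, which gives the first two claims.

On $B(x_i,\epsilon)$, only indices in $I_i=\{j:d(x_i,x_j)<3\epsilon\}$ contribute. By doubling, $|I_i|\le N_1:=N_0^3$. On this ball, $|\nabla\psi_j|\le(1+N_1)/\epsilon$ and

$$M_\epsilon f=f(x_i)+\sum_{j\in I_i}\big(f(x_j)-f(x_i)\big)\psi_j.$$

By Cauchy–Schwarz, the third claim holds with

$$l_{ij}(f)=\sqrt{N_1}\,(1+N_1)\,\frac{f(x_j)-f(x_i)}{\epsilon},\qquad j\in I_i.$$

The fourth claim then holds with $b=3N_1(1+N_1)$. In particular $|\nabla M_\epsilon f|\le b[f]$ everywhere, so $M_\epsilon f$ is Lipschitz. ∎

**Proof of Theorem 1(a).** Inequality (4) gives $[V]\le C[r]/(1-\gamma\Lambda)$, and then (5) follows from Lemma 5. If $\Lambda\ge L$, then (4) holds with $C=1$. This covers the second case of (3).

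In the first case, choose $n,K,\theta$ so that $P$ is $(n,K,\theta)$-dominated and $L\theta^{1/q}<\Lambda$. Choose $m=kn$ so large that

$$a:=3b\,(L\theta^{1/q})^m<\Lambda^m.$$

By Lemma 6, $P^m_x(E)\le\nu(E)+\theta^m$ for a measure $\nu$ of mass at most $kK$.

Put $T_\epsilon=P^mM_\epsilon$. Choose a finite index set $I$ with $\nu(\bigcup_{i\notin I}E_i)\le\theta^m$. Let $v$ equal $|J_if|$ on $E_i$ for $i\in I$, and $0$ elsewhere. Both $v$ and $|\nabla M_\epsilon f|$ are at most $b[f]$. Lemma 7 therefore gives

$$[T_\epsilon f]\le L^m\Big(2\theta^mb^q[f]^q+\int v^q\,d\nu\Big)^{1/q}\le L^m\Big(2\theta^{m/q}b[f]+\|v\|_{L^q(\nu)}\Big).$$

There is a constant $c$, depending only on $q$, $kK$ and $\theta^m$, such that

$$\|v\|_{L^q(\nu)}\le\theta^{m/q}\|v\|_\infty+c\,\|v\|_{L^2(\nu)}.$$

For $q\le2$ this is Hölder's inequality. For $q>2$ it follows from $\|v\|_q\le\|v\|_\infty^{1-2/q}\|v\|_2^{2/q}$ and Young's inequality.

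Thus (6) holds for $T_\epsilon$ with

$$J=\big(cL^m\sqrt{\nu(E_i)}\,J_i\big)_{i\in I},\qquad\kappa=cL^mb\sqrt{kK}.$$

Neither $a$ nor $\kappa$ depends on $\epsilon$, so Lemma 9 applies.

If $\Lambda=1$, then $a<1$, and Lemma 9(ii) gives $[P^{mt}f]\le C_1[f]$.

If $\Lambda>1$, let $\rho$ be the midpoint of $\Lambda^{-m}$ and $\min(1,1/a)$. Lemma 9(i) and Cauchy's estimates on $|z|=\Lambda^{-m}$ give $[P^{mt}f]\le C_1\Lambda^{mt}[f]$. Here $C_1$ depends only on the parameters listed in the theorem.

In both cases, $[P^jf]\le L^j[f]$ for $j<m$, so (4) holds with $C=C_1\max(1,L)^m$. ∎

### A.3 Proof of Theorem 1(b)

For a finite signed measure $\eta$, write $\|\eta\|=\sup_{|f|\le1}|\int f\,d\eta|$. On a metric space, the supremum may be restricted to Lipschitz $f$.

**Lemma 11.** *Let $\theta>\sigma$. There are arbitrarily large $m$ for which some $\tau>0$ satisfies $\|P^m_x-P^m_y\|\le\theta^m$ whenever $d(x,y)\le\tau$.*

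*Proof.* The claim is trivial for $\theta>1$. Otherwise, choose $\theta_0<\theta$ such that $P$ is $(n,K,\theta_0)$-dominated, and write $P^n=U+Z$ as in Lemma 6.

For $m=kn$, expand $(U+Z)^k=G+E$, where $E$ collects the $k+1$ words that contain $U$ at most once. Each $E_x$ has mass at most $e_k=(k+1)\theta_0^{n(k-1)}$.

We claim that $\{G_x\}_{x\in\mathcal S}$ is relatively compact in total variation. Each word in $G$ has the form $Z^iUZ^jUW$ with $W$ sub-Markov. The measure $(Z^iUZ^j)_x$ is dominated by $\nu'=\nu Z^j$, so it equals $g_x\nu'$ with $0\le g_x\le1$. Hence $(Z^iUZ^jU)_x$ has $\nu$-density $\int g_x(z)u(z,\cdot)\,\nu'(dz)$. The integral operator with kernel $u$ is Hilbert–Schmidt from $L^2(\nu')$ to $L^2(\nu)$. These densities are therefore relatively compact in $L^2(\nu)$, and hence in $L^1(\nu)$. Applying $W$ and adding finitely many words preserves relative compactness, which proves the claim.

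Now suppose $d(x_j,y_j)\to0$. Every subsequence has a further subsequence along which $G_{x_j}-G_{y_j}$ converges in total variation to some $\eta$. For Lipschitz $f$ with $|f|\le1$, we have $P^mf(x_j)-P^mf(y_j)\to0$, so $|\int f\,d\eta|\le2e_k$. Thus $\|\eta\|\le2e_k$, and

$$\limsup_j\|P^m_{x_j}-P^m_{y_j}\|\le4e_k.$$

For all large $k$ we have $4e_k<\theta^{kn}$, and the lemma follows. ∎

**Proof of Theorem 1(b).** Since $\beta<\alpha$, we have $\gamma\lambda^\beta\sigma^{1-\beta}<1$. Choose $\Lambda>\lambda$ and $\theta>\sigma$ with $\chi:=\gamma\Lambda^\beta\theta^{1-\beta}<1$. Let $C$ be the constant in (4). Take $m$ and $\tau$ from Lemma 11 with $(C+1)\chi^m\le\frac12$.

Let $f\in\mathrm{Lip}(\mathcal S)$ and $u>0$, and define

$$f^u(x)=\inf_y\big(f(y)+[f]_\beta u^{\beta-1}d(x,y)\big).$$

Then $[f^u]\le[f]_\beta u^{\beta-1}$. Since $t^\beta\le u^\beta+u^{\beta-1}t$ for $t\ge0$, we also have $0\le f-f^u\le[f]_\beta u^\beta$.

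If $0<d(x,y)\le\tau$, the choice $u=(\Lambda/\theta)^md(x,y)$ gives

$$\gamma^m|P^mf(x)-P^mf(y)|\le\gamma^m[f]_\beta\big(C\Lambda^mu^{\beta-1}d(x,y)+\theta^mu^\beta\big)=(C+1)\chi^m[f]_\beta\,d(x,y)^\beta.$$

For $d(x,y)>\tau$ we use the supremum norm. Together these yield an inequality of Doeblin–Fortet type:

$$[\gamma^mP^mf]_\beta\le\tfrac12[f]_\beta+2\tau^{-\beta}\|f\|_\infty.$$

Apply it to $f_t=\gamma^tP^tr$. Each $[f_t]_\beta$ is finite, and

$$[f_{t+m}]_\beta\le\tfrac12[f_t]_\beta+2\tau^{-\beta}\gamma^t\|r\|_\infty.$$

Hence $[V]_\beta\le\sum_t[f_t]_\beta<\infty$, and Lemma 5 completes the proof. ∎

### A.4 Proof of Theorem 2

Write $\langle x\rangle$ for the point mass at $x$, and let $0<\delta<1$.

In (i) and (ii), take $R(x)=x$, and obtain $\mathcal T^{(1)}$ by following $P$ with the $1$-Lipschitz map $y\mapsto\min(1,y+\delta)$. Both examples will have $P_0=\langle0\rangle$, and hence $V(0)=0$. Evaluating $\xi$ at $0$ in Lemma 5 gives

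$$\mathcal E(\delta)\ge\frac{\gamma}{1+\gamma}\,V(\delta).$$

**(i)** We add a random reset to the clipped expansion used by Maran et al. (2023). Put $M=L\sigma^{-1/p}=\lambda/\sigma>1$ and

$$P_x=\sigma\langle\min(1,Mx)\rangle+(1-\sigma)\langle0\rangle.$$

This kernel is $W_p$-Lipschitz with constant $\sigma^{1/p}M=L$. Its powers are

$$P^n_x=\sigma^n\langle\min(1,M^nx)\rangle+(1-\sigma^n)\langle0\rangle.$$

Taking $\nu=\langle0\rangle$ shows that the singularity rate is at most $\sigma$. For any finite $\nu$, choosing $M^nx\in(0,1)$ outside the atoms of $\nu$ shows that it is at least $\sigma$.

Since $\gamma\sigma=M^{-\alpha}$,

$$V(\delta)=\sum_{t\ge0}M^{-\alpha t}\min(1,M^t\delta).$$

The term with $t=\lceil\log_M(1/\delta)\rceil$ is at least $(\delta/M)^\alpha$. If $\gamma\lambda=1$, then $\alpha=1$, and every term with $t\le\log_M(1/\delta)$ equals $\delta$.

**(ii)** Let $x_0=1$ and $x_n=2^{-n}x_{n-1}/L$. For $n\ge1$, set

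$$P_{x_n}=2^{-n}\langle x_{n-1}\rangle+(1-2^{-n})\langle0\rangle.$$

Interpolate these measures affinely between consecutive points. Put $P_0=\langle0\rangle$, and put $P_x=P_{x_1}$ for $x\ge x_1$.

The laws $P_x$ increase stochastically in $x$ and have mean $L\min(x,x_1)$. The $W_1$ distance between stochastically ordered laws is the difference of their means, so $P$ is $L$-Lipschitz. Every $P_x$ is dominated by the finite measure $\langle0\rangle+\sum_{n\ge1}2^{-n}\langle x_{n-1}\rangle$, so $\sigma=0$.

By induction, $P^tR(x_n)=L^tx_n$ for $t\le n$. Therefore $V(x_n)\ge(n+1)x_n$, and we take $\delta=x_n$.

**(iii)** With the same sequence $(x_n)$, let $\mathcal S=\prod_{n\ge0}[0,x_n]$ with the supremum metric. Define the transition by

$$s_n'=Ls_{n+1}+\zeta_n,$$

where the $\zeta_n$ are independent and uniform on $[0,(1-2^{-n-1})x_n]$. This kernel preserves $\mathcal S$ and is $L$-Lipschitz in $W_\infty$. It is dominated by the product of the uniform laws, multiplied by $\prod_{n\ge0}(1-2^{-n-1})^{-1}<\infty$. Hence $\sigma=0$.

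For $R(s)=s_0$, we have $V(s)=V(0)+\sum_t(\gamma L)^ts_t$. Obtain $\mathcal T^{(1)}$ by then replacing each $s'_n$ with $\min(x_n,s_n'+\delta)$. At any state,

$$\frac{\xi}{\delta}=\gamma\sum_{t\ge0}(\gamma L)^t\,\mathbb E\min\Big(1,\frac{x_t-s_t'}{\delta}\Big).$$

As $\delta\downarrow0$, this tends to $\gamma\sum_t(\gamma L)^t=\infty$ by monotone convergence. Lemma 5 completes the proof. ∎

### A.5 Proof of Theorem 3

**Upper bound.** Let $f_\epsilon$ be the convolution of $f\circ\operatorname{proj}_{\mathcal S}$ with a smooth probability density supported in the ball of radius $\epsilon$. Put $T_\epsilon f=Pf_\epsilon$. Then $|\nabla f_\epsilon|\le[f]$, and $\nabla f_\epsilon$ is Lipschitz with constant $C_\epsilon[f]$ for some $C_\epsilon$ independent of $f$.

Fix $a\in(0,1)$. Cover all but a sufficiently small part of the mass of $\nu$ by finitely many disjoint Borel sets $E_i$ of sufficiently small diameter, and pick $x_i\in E_i$. By Lemma 7, for all $f$,

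$$[T_\epsilon f]\le L\|\nabla f_\epsilon\|_{L^2(\nu)}\le a[f]+L\Big(\sum_i\sum_{j=1}^D\nu(E_i)\,|\partial_jf_\epsilon(x_i)|^2\Big)^{1/2}.$$

So $T_\epsilon$ has type $(a,L\sqrt{DK})$. Apply Lemma 9(i) with $\rho=1$ and $z=\gamma$, and let $a\to0$. This gives

$$[V]\le\exp\Big(\frac{1+\gamma}{1-\gamma}\Big(\frac12+DKL^2\Big)\Big)[r].$$

The upper bound now follows from Lemma 5.

**Lower bound.** The example passes an oscillation through many frequencies and doubles its discounted slope at each step. Put

$$k=\lfloor K/4\rfloor,\qquad m=\lfloor(\gamma L/24)^2\rfloor,\qquad N=Dkm,\qquad\tau=2/\gamma.$$

*Construction.* There is one action. Let $\mathcal S=[0,2k-1]\times[0,1]^{D-1}$. It contains the cubes $C_i=[2i,2i+1]\times[0,1]^{D-1}$ for $0\le i<k$.

Choose a cyclic permutation $i\mapsto i^+$ of the cubes with $|i^+-i|\le2$, by going up through the even indices and down through the odd ones. Let $b(s)$ equal $2i^+$ on $C_i$ and be affine in $s_1$ across the gaps. Then $[b]\le10$. Let $\chi_i=(1-2\operatorname{dist}(\cdot,C_i))^+$.

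For $0\le j\le N$, choose a cube $i_j$ and a coordinate $e_j$. We require that $i_j^+=i_{j-1}$ for $j\ge1$, and that each pair $(i,e)$ occurs exactly $m$ times among $1\le j\le N$. This is possible because each cube then occurs $Dm$ times. Fix an integer $M\ge4\tau N$, and set

$$\omega_j=2\pi M^{j+1},\qquad g_j(s)=\omega_j^{-1}\chi_{i_j}(s)\cos(\omega_js_{e_j}).$$

From $s$, the next state is $(b(s),0,\dots,0)+Y$. The coordinates of $Y\in[0,1]^D$ are independent, and $Y_e$ has density

$$y\mapsto1+2\tau\sum_{j<N:\ e_j=e}\omega_j\,g_{j+1}(s)\cos(\omega_jy).$$

*Domination.* Over all coordinates, the cosine amplitudes sum to at most $2\tau N/M\le\frac12$. So each marginal density lies in $[\frac12,\frac32]$, and the joint density is at most $\exp(1/2)<2$. Thus $P_s\le2\,\mathrm{Leb}|_{\mathcal S}$, a measure of mass at most $K$.

*Lipschitz constant.* At most one $\chi_i$ is nonzero at any point. Hence the map $s\mapsto(g_1(s),\dots,g_N(s))$ is Lipschitz with constant at most $\sqrt m+2\sqrt N/\omega_1\le2\sqrt m$.

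Suppose two distribution functions $F,G$ on $[0,1]$ have densities in $[\frac12,\frac32]$. The quantile coupling gives

$$W_2^2\le4\int|F-G|^2\,dF\le6\|F-G\|_{L^2}^2.$$

The distribution function of $Y_e$ is $y+2\tau\sum_{j<N:\,e_j=e}g_{j+1}(s)\sin(\omega_jy)$. By orthogonality, the laws of $Y$ at $s$ and $s'$ therefore satisfy

$$W_2^2\le6\cdot2\tau^2\cdot4m\,|s-s'|^2.$$

So $P$ is $W_2$-Lipschitz with constant at most $10+7\tau\sqrt m\le24\sqrt m/\gamma\le L$.

*Value function.* The union of the cubes is invariant. On it, orthogonality gives $Pg_j=\tau g_{j+1}$ for $j<N$ and $Pg_N=0$. Take $r=g_0$, so that $[r]\le2$. Then $V=\sum_{j=0}^N2^jg_j$ on the cubes.

*Perturbation.* Let $e=e_N$ and $\delta\le1/\omega_N$. Obtain $\mathcal T^{(1)}$ by replacing $Y_e$ with $Y_e-\delta\sin(\omega_NY_e)$, which stays in $[0,1]$. Keep the same reward. At a state in the cube $C_i$ with $i^+=i_N$,

$$\lim_{\delta\to0}\frac{\xi}{\gamma\delta}=\sum_{j:\ (i_j,e_j)=(i_N,e)}2^j\,\mathbb E\big[\sin(\omega_jY_e)\sin(\omega_NY_e)\big]=2^{N-1}.$$

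The last equality holds because no frequency $\omega_l$ with $l<N$ equals $\omega_N\pm\omega_j$. Lemma 5 now gives $2C^*\ge\gamma2^{N-1}/(1+\gamma)$, and hence $C^*\ge\gamma2^{N-3}$. ∎

### A.6 Proof of Theorem 4

Take the true MDP in context $c$ as the second MDP, and the linearized model as the first. By Taylor's theorem and the nonexpansiveness of the projection, $\delta_R$ and $\delta_T$ are at most $C_0\|c-c_0\|^2$ for a constant $C_0$ independent of $c$.

All the closed-loop kernels with $c\in\mathcal C$ and $\pi\in\Pi$ share a Lipschitz constant $L$, and the rewards $R^c$ are uniformly Lipschitz. Put $\Lambda=\gamma^{-1/2}$, and choose $\theta\in(0,1]$ with $L\theta^{1/q}<\Lambda$. By the uniformity statement in Theorem 1(a), it suffices to find a single $K$ such that all these kernels are $(n,K,\theta)$-dominated.

Let $F_n(s,\mathbf a,c)$ be the state reached from $s$ after the actions $\mathbf a\in\mathcal A^n$. Under any $\pi\in\Pi$, the action sequence has density at most $B^n$. Hence

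$$P^n_s(E)\le B^n\,\mathrm{Leb}\{\mathbf a\in\mathcal A^n:F_n(s,\mathbf a,c)\in E\}.$$

Fix $(\bar s,\bar c)$. By accessibility, there is a compact set $\Omega$ of interior points of $\mathcal A^n$ on which $\partial_{\mathbf a}F_n(\bar s,\cdot,\bar c)$ has rank $D$ and which satisfies $B^n\,\mathrm{Leb}(\mathcal A^n\setminus\Omega)\le\theta^n$.

At each point of $\Omega$, append suitable coordinates of $\mathbf a$ to $F_n$ to obtain a map whose derivative in $\mathbf a$ is invertible. By continuity of the derivative, there is a ball around this point on which that map is injective and has Jacobian determinant bounded away from zero, uniformly for $(s,c)$ near $(\bar s,\bar c)$. By the change of variables formula, the part of this ball that $F_n(s,\cdot,c)$ sends into $E$ has measure at most a constant times $\operatorname{vol}(E)$.

Finitely many such balls cover $\Omega$. So there is a constant $K'$ such that

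$$P^n_s(E)\le K'\operatorname{vol}(E)+\theta^n$$

for all $\pi\in\Pi$ and all $(s,c)$ near $(\bar s,\bar c)$. Since $\mathcal S\times\mathcal C$ is compact, one value of $K'$ works everywhere. Taking $K=K'\operatorname{vol}(\mathcal S)$ proves the first claim.

Finally, the expected return of a policy is an average of its $Q$-function over the initial state and first action. The two models therefore assign returns within $C\|c-c_0\|^2$ of each other to every policy in $\Pi$. Applying this to the given policy and to an arbitrary competitor proves the second claim. ∎
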